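\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}

\title{On the Recovery Limit of Orthogonal Least Squares with an $\ell_p$ Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For matrices with unit-norm columns and $K\ge4$, the optimal restricted isometry condition under which orthogonal least squares (OLS) recovers all $K$-sparse vectors in $K$ iterations is $\delta_{K+1}<1/\sqrt K$. We determine how this limit changes when the residual is measured in the $\ell_p$-norm. Let $C_{K,p}$ be the corresponding optimal bound on the $\ell_p/\ell_2$ isometry constant, for noiseless measurements and real matrices with unit $\ell_p$-norm columns. We show that for fixed $p\in[1,\infty]$ and $K\to\infty$,
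\begin{align*}
C_{K,p}=\begin{cases}
(\frac2p+o(1))K^{-\frac12}, & p=2,4,6,\ldots,\\
(\gamma_p+o(1))K^{-\frac12-\frac1{2p}}, & p=3,5,7,\ldots,\\
\Theta\big(K^{-\frac12-\frac1{2p}}\big), & \text{other finite } p,\\
\frac1{2K-1}, & p=\infty,
\end{cases}
\end{align*}
where $\gamma_p$ is given explicitly by Bernoulli polynomials. Thus the order $K^{-1/2}$ survives if and only if $p$ is an even integer, and every fixed $p\ne2$ has a smaller limit than least squares for large $K$.
\end{abstract}

\section{Introduction}
Orthogonal least squares (OLS) builds a sparse model one column at a time, always adding the column that gives the best fit~\cite{chen}. In sparse recovery, it is used to find a $K$-sparse vector $\bx\in\R^n$ from
\begin{align*}
\by=\bA\bx,\qquad \bA\in\R^{m\times n}.
\end{align*}
The same procedure makes sense when the fit is measured in the $\ell_p$-norm. Exponents $p<2$ are used against outliers~\cite{zeng}, and exponents $p>2$ against quantization errors~\cite{jacques}. The resulting method is the linear case of the $\ell_p$-greedy algorithm of Ehler, Fornasier, and Sigl~\cite{ehler}. We call it $\ell_p$-OLS and state it in Table~\ref{tab}, where
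\begin{align*}
r(J)=\min_{\supp(\bu)\subseteq J}\|\by-\bA\bu\|_p .
\end{align*}

\begin{table}[t]
\centering
\caption{The $\ell_p$-OLS Algorithm}\label{tab}
\begin{tabular}{ll}
\hline
\textbf{Input} & $\bA$, $\by$, $p$, and an iteration budget ($K$ by default).\\
\textbf{Start} & $k=0$ and $S^0=\emptyset$.\\
\textbf{While} & $k$ is below the budget and $r(S^k)>0$:\\
 & take $i\notin S^k$ minimizing $r(S^k\cup\{i\})$\\
 & (the smallest such $i$ if there are several);\\
 & set $S^{k+1}=S^k\cup\{i\}$ and increase $k$ by one.\\
\textbf{Output} & a vector $\bu$ attaining $r(S^k)$.\\
\hline
\end{tabular}
\end{table}

The matching form of the restricted isometry property (RIP) compares $\|\bA\bx\|_p$ with $\|\bx\|_2$~\cite{jacques,ehler}. We write $\delta_K$ for the least $\delta\ge0$ such that
\begin{align*}
(1-\delta)\|\bx\|_2^2\le\|\bA\bx\|_p^2\le(1+\delta)\|\bx\|_2^2
\end{align*}
for all $K$-sparse $\bx$. For $K\ge2$, the \emph{recovery limit} $C_{K,p}$ is the infimum of $\delta_{K+1}$ over all real matrices with unit $\ell_p$-norm columns on which $\ell_p$-OLS fails to recover some $K$-sparse vector in $K$ iterations.

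For $p=2$, Wen, Wang, and Zhang proved that $C_{K,2}\ge1/\sqrt{K+1}$~\cite{wen}. Kim, Wang, and Shim then found the limit for every $K$~\cite{kim}. In particular,
\begin{align}
C_{K,2}=\frac1{\sqrt K},\qquad K\ge4.\label{eq:kim}
\end{align}
For general $p$, the guarantee in~\cite{ehler} covers even nonlinear measurements, but it assumes that the entries of $\bx$ decay. The theory of Chebyshev greedy algorithms in Banach spaces~\cite{temlyakov} treats a different selection rule and allows additional iterations. To our knowledge, the order of $C_{K,p}$ has not been determined for any $p\ne2$.

Since~\eqref{eq:kim} is exact, we ask whether it can be improved, or at least retained, by changing the loss. The answer depends on whether $p$ is an even integer. For $1\le p<\infty$, put
\begin{align*}
\alpha=\begin{cases}1,& p\text{ an even integer},\\ \frac p{p+1},&\text{otherwise}.\end{cases}
\end{align*}
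We prove that for fixed $p$ and $K\to\infty$,
\begin{align}
C_{K,p}&=\Theta\big(K^{-\frac1{2\alpha}}\big), &&1\le p<\infty,\label{eq:order}\\
C_{K,p}&=(\gamma_p+o(1))K^{-\frac1{2\alpha}}, &&p=2,3,4,\ldots.\label{eq:sharp}
\end{align}
Here $\gamma_p=2/p$ for even $p$. For odd $p\ge3$,
\begin{align}
\gamma_p=\frac{\omega_p}{(p+1)\beta_p}\left(\frac{p\cdot p!}{(p!!)^2\beta_p}\right)^{1/p},\label{eq:gamma}
\end{align}
where $B_j$ is the $j$-th Bernoulli polynomial, $\beta_p=\max_{[0,1]}|B_p|$, and $\omega_p=\max_{[0,1]}B_{p+1}-\min_{[0,1]}B_{p+1}$. For example, $\beta_3=\sqrt3/36$ and $\omega_3=1/16$, so that
\begin{align*}
C_{K,3}\sim\tfrac98K^{-2/3},\quad\text{whereas}\quad C_{K,4}\sim\tfrac12K^{-1/2}.
\end{align*}
We also show that $C_{K,\infty}=1/(2K-1)$ for $K\ge3$.

These results show that the square-root law~\eqref{eq:kim} is exceptional. The exponent of $1/K$ equals $1/2$ at $p=2$, yet it tends to $3/4$ as $p\to2$ from either side, and a similar jump occurs at every even integer. The failures behind~\eqref{eq:order} and~\eqref{eq:sharp} do not depend on how ties are broken. For $p\in\{1,\infty\}$ and the tie rule of Table~\ref{tab}, we give further examples with $\delta_n=O(1/K)$ on which recovery takes all $n$ iterations.

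\section{Preliminaries}
The following notation is used throughout.
\begin{itemize}
\item $|\bv|$ is the Euclidean norm, $\be_i$ is a coordinate vector, and $\mathbf 1_J=\sum_{i\in J}\be_i$;
\item $S=\supp(\bx)$, and $\bx_J$ is $\bx$ with its entries outside $J$ set to zero;
\item $c,C>0$ depend only on $p$ and may change from line to line;
\item Functions of $\theta$ are $\pi$-periodic, $*$ is convolution on $\R/\pi\mathbb Z$, and $\osc f=\max f-\min f$;
\item The $l$-th \emph{multiplier} of $f$ is $\int_0^\pi f(\theta)e^{-2\mathrm il\theta}d\theta$;
\item A norm $N$ on $\R^d$ is \emph{$\delta$-Euclidean} if $|N(\bv)^2-1|\le\delta$ whenever $|\bv|=1$;
\item $N$ is an \emph{$L_p$-norm} if $N(\bv)^p=\E|\langle\bX,\bv\rangle|^p$ for a random vector $\bX$. An example is $\|\bA\bv\|_p$ with $\bA$ injective;
\item A \emph{profile} of an $L_p$-norm $N$ is a function $f(\theta)=N(\bu\cos\theta+\bv\sin\theta)^p$ with $\bu,\bv$ orthonormal;
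\item The \emph{slope} $\sigma(N)$ is the Lipschitz constant of $\log N$ on the unit sphere with the angular distance. It is the supremum of $\|f'/(pf)\|_\infty$ over the profiles of $N$.
\end{itemize}

In this section $1\le p<\infty$. Our first lemma collects standard facts about the planar cosine transform. Let $\kappa(\theta)=|\sin\theta|^p/\int_0^\pi\sin^pt\,dt$, and let $\lambda_l=\lambda_{-l}$ be its multipliers.

\begin{lemma}\label{lem:profile}
(a) The profiles of $L_p$-norms are exactly the positive functions $\kappa*\mu$, where $\mu$ is a finite nonnegative measure.

(b) We have $\lambda_0=1$ and
\begin{align}
(l+1+p/2)\lambda_{l+1}=(l-p/2)\lambda_l,\qquad l\ge0.\label{eq:rec}
\end{align}
Hence, for even $p$, $\lambda_l\ne0$ exactly when $|l|\le p/2$. For other $p$, $cl^{-p-1}\le|\lambda_l|\le Cl^{-p-1}$ for $l\ge1$.

(c) Let $p$ be odd, $\Lambda=(p!!)^2$, and
\begin{align*}
\mathcal D=\prod_{j=1,3,\ldots,p}\Big(\frac{d^2}{d\theta^2}+j^2\Big)=\frac{d^{p+1}}{d\theta^{p+1}}+\cdots+\Lambda .
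\end{align*}
A positive continuous $f$ is a profile if and only if $\mathcal Df\ge0$ as a distribution.
\end{lemma}

\begin{proof}
On the unit circle, the modulus of a linear form is $a|\sin(\theta-t)|$ for some $a\ge0$ and $t$, and all such functions occur. This gives (a). Integrating the derivative of $\sin^{p+1}\theta\,e^{-\mathrm i(2l+1)\theta}$ over $[0,\pi]$ gives~\eqref{eq:rec}. When $p$ is not even, $\lambda_l$ is therefore a nonzero constant times $\Gamma(l-p/2)/\Gamma(l+1+p/2)$, and (b) follows.

For (c), the factor $d^2/d\theta^2+j^2$ maps $|\sin\theta|^j$ to $j(j-1)|\sin\theta|^{j-2}$ if $j\ge3$, and to twice the Dirac mass at $0$ if $j=1$. Thus $\mathcal D\kappa$ is a multiple of that mass, and the multiple is $\Lambda$ because $\int\kappa=1$. It follows that $\mathcal D(\kappa*\mu)=\Lambda\mu$ and $\kappa*\mathcal Df=\Lambda f$.
\end{proof}

The second lemma is the source of the exponent $p/(p+1)$. It uses the sign of $\mu$ in an essential way.

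\begin{lemma}\label{lem:deriv}
Suppose that $p$ is not an even integer. If $f$ is a profile with $\|f-1\|_\infty\le\varepsilon$, where $0<\varepsilon\le1/2$, then
\begin{align*}
\|f^{(j)}\|_\infty\le C\varepsilon^{1-\frac j{p+1}}\quad\text{for all integers }1\le j\le p.
\end{align*}
\end{lemma}

\begin{proof}
Write $f=\kappa*\mu$, $M=\lceil\varepsilon^{-1/(p+1)}\rceil$, and $h=1/M$. We first show that
\begin{align}
\mu(I)\le Ch\quad\text{for every arc $I$ of length }h.\label{eq:mass}
\end{align}
The Fej\'er kernel $\Phi_M(\theta)=\sin^2(M\theta)/(\pi M\sin^2\theta)$ is nonnegative, has multipliers $(1-|l|/M)_+$, and is at least $cM$ on $[-h,h]$. For $l\ge0$, put $b_l=(1-l/M)_+/\lambda_l$. With $\Delta$ denoting the forward difference, let
\begin{align*}
Q=\sum_{l=0}^{M-1}(l+1)(\Delta^2b_l)\,\Phi_{l+1}.
\end{align*}
Two summations by parts show that $Q$ has multipliers $b_{|l|}$. Hence $Q*f=\Phi_M*\mu$ and $Q*1=1$. By~\eqref{eq:rec},
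\begin{align*}
\Delta\frac1{\lambda_l}=\frac{p+1}{(l-\frac p2)\lambda_l},\quad
\Delta^2\frac1{\lambda_l}=\frac{p(p+1)}{(l-\frac p2)(l+1-\frac p2)\lambda_l}.
\end{align*}
These are $O((l+1)^p)$ and $O((l+1)^{p-1})$, respectively. Thus $|\Delta^2b_l|\le CM^{p-1}$ for $l\le M-2$, while $|\Delta^2b_{M-1}|=|b_{M-1}|\le CM^p$. We obtain $\|Q\|_1\le CM^{p+1}$ and
\begin{align*}
\Phi_M*\mu=1+Q*(f-1)\le1+C\varepsilon M^{p+1}\le C.
\end{align*}
Since $\mu\ge0$, this proves~\eqref{eq:mass}.

Next, let $\nu=\lceil p\rceil+1$. Fix a smooth $\psi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,\nu-1$. Let $\psi_h$ be the periodization of $\psi(\cdot/h)/h$, and put $\rho=\kappa^{(j)}-\psi_h*\kappa^{(j)}$. Since $j\le p$, the function $\kappa^{(j-1)}$ is Lipschitz, and almost everywhere
\begin{align}
f^{(j)}=\psi_h^{(j)}*(f-1)+\rho*\mu.\label{eq:split}
\end{align}
The first term is bounded by $C\varepsilon h^{-j}$.

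For the second, note that $|\kappa^{(i)}(\theta)|\le C|\theta|^{p-i}$ for $0<|\theta|\le3$ and $i\le j+\nu$. This gives $|\rho(\theta)|\le Ch^{p-j}$ for $|\theta|\le2h$. By Taylor's formula, it also gives $|\rho(\theta)|\le Ch^\nu|\theta|^{p-j-\nu}$ for $2h<|\theta|\le\pi/2$. As $p-j-\nu\le-2$,
\begin{align*}
|\rho(\theta)|\le Ch^{p-j}(1+|\theta|/h)^{-2},\qquad|\theta|\le\pi/2.
\end{align*}
Summing over arcs of length $h$ and using~\eqref{eq:mass}, we get $|\rho*\mu|\le Ch^{p+1-j}$. Both terms in~\eqref{eq:split} therefore have the claimed size.
\end{proof}

To obtain the exact constant for odd $p\ge3$, we use the periodic Bernoulli spline
\begin{align*}
g_M(\theta)=-\frac{\Lambda}{(p+1)!}\Big(\frac\pi M\Big)^{p+1}B_{p+1}\Big(\Big\{\frac{M\theta}\pi\Big\}\Big),
\end{align*}
where $\{\cdot\}$ is the fractional part. It is of class $C^{p-1}$ and runs monotonically between its minimum and maximum $2M$ times around the circle. Its $p$-th derivative is a sawtooth of slope $-\Lambda$, with upward jumps at $M$ equally spaced knots. Since $B_{p+1}'=(p+1)B_p$, definition~\eqref{eq:gamma} says precisely that
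\begin{align}
\frac{\osc g_M}p=\gamma_p\Big(\frac{\|g_M'\|_\infty}p\Big)^{1/\alpha}.\label{eq:spline}
\end{align}

The third lemma turns the planar estimates into estimates in any dimension. The sign count in its proof is the classical comparison argument for the one-sided Landau--Kolmogorov inequality of H\"ormander~\cite{hormander}.

\begin{lemma}\label{lem:slope}
Let $N$ be a $\delta$-Euclidean $L_p$-norm on $\R^d$, $d\ge2$. The following hold as $\delta\to0$, uniformly in $N$ and $d$.

(a) $\sigma(N)\le C\delta^\alpha$.

(b) If $p\ge2$ is an integer, then $\sigma(N)\le(1+o(1))(\delta/\gamma_p)^\alpha$.

(c) If $p\ge2$ is an integer and $F=N^2/2$, then there is $\eta=o(1)$ such that, for all $\bv\ne\mathbf 0$ and all $\bu$,
\begin{align}
\Big|F(\bv+\bu)-F(\bv)-\langle\nabla F(\bv),\bu\rangle-\tfrac12|\bu|^2\Big|\le\tfrac\eta2|\bu|^2.\label{eq:taylor}
\end{align}
\end{lemma}

\begin{proof}
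Every profile $f$ of $N$ satisfies $\|f-1\|_\infty\le\varepsilon$, where $\varepsilon=\max_\pm|(1\pm\delta)^{p/2}-1|\sim p\delta/2$. If $p$ is even, $f$ is a trigonometric polynomial of degree at most $p$ by Lemma~\ref{lem:profile}. Bernstein's inequality then gives $\|f^{(j)}\|_\infty\le p^j\varepsilon$ for $j\ge1$, which proves (a) and (b) in this case. For other $p$, (a) follows from Lemma~\ref{lem:deriv}.

We now prove (b) for odd $p\ge3$. Convolution with a smooth probability density preserves both the class of profiles and the bound $\varepsilon$, so we may assume that $f$ is smooth. Fix $\tau>0$. We have $\mathcal Df\ge0$, and the derivatives of $f$ of orders $2,\ldots,p-1$ are $o(1)$ by Lemma~\ref{lem:deriv}. Hence, for small $\delta$,
\begin{align}
f^{(p+1)}>-(1+\tau)\Lambda.\label{eq:oneside}
\end{align}
Let $M$ be the largest integer with $\osc g_M>2\varepsilon$, so that $\osc g_M\sim p\delta$. Let $g$ be $(1+\tau)g_M$ plus a constant chosen so that $\min g<f<\max g$. We claim that $\|f'\|_\infty\le\|g'\|_\infty$. In view of~\eqref{eq:spline}, this gives (b) on letting $\tau\to0$.

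Suppose that the claim fails. After a reflection, $f'(\theta_0)>\|g'\|_\infty$ for some $\theta_0$. Translate $g$ so that $g(\theta_0)=f(\theta_0)$ on an increasing branch of $g$. The difference $f-g$ changes sign on each of the $2M$ branches, and at least three times on the branch containing $\theta_0$. It thus alternates in sign at $2M+2$ points in cyclic order. This property passes from a periodic Lipschitz function to its derivative, so it holds for $(f-g)^{(p)}$, at points other than the knots. By~\eqref{eq:oneside}, $(f-g)^{(p)}$ increases between consecutive knots. Each of its $M+1$ passages from positive to negative therefore needs its own knot, but there are only $M$ knots.

For (c), $F$ is of class $C^2$ away from the origin by dominated convergence. On a plane containing $\bv$ and $\bu$, write $F=t^2k(\theta)/2$ in polar coordinates $(t,\theta)$, where $k=f^{2/p}$. The Hessian of this restriction in the polar frame is
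\begin{align*}
\begin{bmatrix}k&k'/2\\k'/2&k+k''/2\end{bmatrix}.
\end{align*}
By Bernstein's inequality or Lemma~\ref{lem:deriv}, it tends uniformly to the identity. Taylor's formula gives~\eqref{eq:taylor}, and segments through the origin are covered by continuity.
\end{proof}

\begin{remark}
At the first iteration, \cite[Lemma 4]{kim} bounds the correlation of $\by$ with a column outside $S$ by $\delta_{K+1}\|\by\|_2^2/\|\bx\|_2$, provided that the columns are normalized and $\delta_{K+1}\le1/2$. This is a bound on a directional slope of the norm $\|\bA\bv\|_2$. Lemma~\ref{lem:slope} is its counterpart for general $p$.
\end{remark}

The fourth lemma carries a planar example into any dimension with no increase in distortion.

\begin{lemma}\label{lem:lift}
Let $N_0$ be a $\delta$-Euclidean $L_p$-norm on $\R^2$. Let $R$ be the length of a standard Gaussian vector in $\R^2$, and let $\bG$ be an independent standard Gaussian $2\times(d-2)$ matrix. For $(\bz,\bw)\in\R^2\oplus\R^{d-2}$, define
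\begin{align}
N(\bz,\bw)^p=\frac{\E\,N_0(R\bz+\bG\bw)^p}{\E R^p}.\label{eq:lift}
\end{align}
Then $N$ is a $\delta$-Euclidean $L_p$-norm, it is even in $\bw$, and $N(\bz,\bw)\ge N(\bz,\mathbf 0)=N_0(\bz)$.
\end{lemma}

\begin{proof}
If $\bX$ represents $N_0$ and is independent of $(R,\bG)$, then a multiple of $(R\bX,\bG^{T}\bX)$ represents $N$. Write $R=|\boldsymbol\xi|$ with $\boldsymbol\xi$ standard Gaussian. Since $\bG\bw$ is rotation invariant, the length of $R\bz+\bG\bw$ has the same law as the length of $|\bz|\boldsymbol\xi+\bG\bw$. This is the law of $R\sqrt{|\bz|^2+|\bw|^2}$. Thus~\eqref{eq:lift} maps the Euclidean norm to the Euclidean norm, and it preserves pointwise inequalities. Evenness follows from the symmetry of $\bG$, and the last inequality from evenness and convexity.
\end{proof}

The last lemma converts norms into sensing matrices.

\begin{lemma}\label{lem:matrix}
Let $N$ be a $\delta$-Euclidean $L_p$-norm on $\R^{K+1}$, with coordinates $0,\ldots,K$, such that $|N(\be_i)^2-1|\le\delta'<1$ for all $i$. Suppose that $\supp(\bx)=\{1,\ldots,K\}$ and
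\begin{align}
\min_tN(\bx-t\be_0)<\min_tN(\bx-t\be_i),\quad1\le i\le K.\label{eq:fail}
\end{align}
Then $C_{K,p}\le(\delta+\delta')/(1-\delta')$.
\end{lemma}

\begin{proof}
Approximate the representing vector $\bX$ in $L_p$ by a random vector with finitely many values. Take these values, multiplied by the $p$-th roots of their probabilities, as the rows of $\bA$. By Minkowski's inequality, $\|\bA\bv\|_p$ approximates $N(\bv)$ uniformly on the unit sphere. Hence~\eqref{eq:fail} persists, and $\ell_p$-OLS first selects the index $0$. It then cannot collect all of $S$ in $K$ iterations.

Normalizing the columns, and rescaling the entries of $\bx$ to keep $\by$ fixed, changes no $r(J)$. Up to an arbitrarily small error, the normalized matrix has isometry bounds $(1-\delta)/(1+\delta')$ and $(1+\delta)/(1-\delta')$.
\end{proof}

\section{Exact Sparse Recovery with $\ell_p$-OLS}
We begin with sufficient conditions. They do not require the columns to be normalized.

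\begin{theorem}\label{thm:suff}
The $\ell_p$-OLS algorithm recovers every $K$-sparse $\bx$ from $\by=\bA\bx$ within $K$ iterations in each of the following cases:
\begin{itemize}
\item[(i)] $1\le p\le\infty$ and $\delta_{K+1}<1/(2K-1)$;
\item[(ii)] $1\le p<\infty$ and $\delta_{K+1}\le cK^{-1/(2\alpha)}$, for a suitable $c=c(p)>0$;
\item[(iii)] $p\ge2$ is an integer, $0<\tau<1$, $K\ge K_0(p,\tau)$, and $\delta_{K+1}\le(1-\tau)\gamma_pK^{-1/(2\alpha)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $S^k\subsetneq S$, put $T=S\setminus S^k$, and fix $j\notin S$. It is enough to find $i\in T$ with
\begin{align}
r(S^k\cup\{i\})<r(S^k\cup\{j\}).\label{eq:goal}
\end{align}
Indeed, induction then gives $S^{|S|}=S$, and the output is $\bx$ because the columns in $S$ are independent.

Let $\delta=\delta_{K+1}$. We work in the coordinate space of $S\cup\{j\}$, where $N(\bv)=\|\bA\bv\|_p$ is $\delta$-Euclidean. Note that $r(J)$ is the minimum of $N(\bv)$ over the vectors $\bv$ that agree with $\bx$ outside $J$.

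\emph{Case (i).} Choose $i\in T$ with $|x_i|$ largest. Then
\begin{align*}
r(S^k\cup\{i\})^2\le N(\bx_{T\setminus\{i\}})^2\le(1+\delta)\Big(1-\frac1K\Big)|\bx_T|^2.
\end{align*}
Every competitor $\bv$ for $r(S^k\cup\{j\})$ has $\bv_T=\bx_T$, so $r(S^k\cup\{j\})^2\ge(1-\delta)|\bx_T|^2$. Since $\delta<1/(2K-1)$,~\eqref{eq:goal} follows.

\emph{Case (ii).} For small $c$, Lemma~\ref{lem:slope}(a) gives $\sigma=\sigma(N)\le1/(3\sqrt K)$. If $|T|=1$, the left side of~\eqref{eq:goal} is zero and the right side is positive. Otherwise, choose $i$ as before, and let $\phi$ be the angle between $\bx_T$ and $\bx_{T\setminus\{i\}}$. Then $\phi\ge\sin\phi\ge K^{-1/2}\ge3\sigma$. Using $\log\cos\phi\le-\phi^2/2$, we obtain
\begin{align*}
\log\frac{r(S^k\cup\{i\})}{N(\bx_T)}\le\sigma\phi-\frac{\phi^2}2\le-\frac{\phi^2}6 .
\end{align*}
A competitor for $r(S^k\cup\{j\})$ at angle $\theta$ from $\bx_T$ has length $|\bx_T|/\cos\theta$. Therefore
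\begin{align*}
\log\frac{r(S^k\cup\{j\})}{N(\bx_T)}\ge\min_{\theta\ge0}\Big(\frac{\theta^2}2-\sigma\theta\Big)=-\frac{\sigma^2}2\ge-\frac{\phi^2}{18},
\end{align*}
which proves~\eqref{eq:goal}.

\emph{Case (iii).} Let $\bv$ attain $r(S^k)$, and put $\bq=\nabla F(\bv)$, where $F=N^2/2$. By optimality, $\bq$ vanishes on $S^k$. By homogeneity, $\langle\bq,\bv\rangle=N(\bv)^2$. As $v_j=0$, some $i\in T$ satisfies the first of the bounds
\begin{align*}
|q_i|\ge\frac{N(\bv)^2}{\sqrt K|\bv|},\qquad|q_j|\le\frac{\sigma(N)N(\bv)^2}{|\bv|}.
\end{align*}
The second holds because $\be_j\perp\bv$. Apply~\eqref{eq:taylor}, first to multiples of $\be_i$ and then to all $\bu$ supported in $S^k\cup\{j\}$. This gives
\begin{align*}
r(S^k\cup\{i\})^2&\le N(\bv)^2-q_i^2/(1+\eta),\\
r(S^k\cup\{j\})^2&\ge N(\bv)^2-q_j^2/(1-\eta).
\end{align*}
Thus~\eqref{eq:goal} holds if $K\sigma(N)^2<(1-\eta)/(1+\eta)$. This is true for large $K$, since Lemma~\ref{lem:slope} gives $\eta=o(1)$ and $K\sigma(N)^2\le(1-\tau)^{2\alpha}+o(1)$.
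\end{proof}

Case (i) is a direct comparison of residuals, in the spirit of~\cite{ehler}, and is valid for any norm. For $1<p<\infty$, case (ii) improves on it by a power of $K$. We next show that the order in (ii) and the constant in (iii) cannot be improved, even for normalized matrices.

\begin{theorem}\label{thm:nec}
Fix $1\le p<\infty$. For all sufficiently large $K$, we have $C_{K,p}\le CK^{-1/(2\alpha)}$. If $p\ge2$ is an integer, then moreover
\begin{align*}
\limsup_{K\to\infty}K^{\frac1{2\alpha}}C_{K,p}\le\gamma_p.
\end{align*}
\end{theorem}

\begin{proof}
Let $\bx=K^{-1/2}(\be_1+\cdots+\be_K)\in\R^{K+1}$. In the plane spanned by $\bx$ and $\be_0$, measure $\theta$ from $\bx$ towards $\be_0$. We will choose a profile $f$ on this plane, extend the corresponding norm to a norm $N$ on $\R^{K+1}$ by Lemma~\ref{lem:lift}, and apply Lemma~\ref{lem:matrix}. For $i\ge1$,
\begin{align}
\be_i=K^{-1/2}\bx+\bw_i,\qquad|\bw_i|^2=1-1/K,\label{eq:ei}
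\end{align}
where $\bw_i$ is orthogonal to the plane. There are three constructions.

\emph{(i) The order, when $p$ is not an even integer.} For a large integer $M$, consider the profile given by $M$ equally spaced directions,
\begin{align*}
f_M(\theta)=\frac\pi M\sum_{l=0}^{M-1}\kappa\Big(\theta-\frac{l\pi}M\Big)=\sum_{l\in\mathbb Z}\lambda_{lM}e^{2\mathrm ilM\theta}.
\end{align*}
By Lemma~\ref{lem:profile}(b), $\|f_M-1\|_\infty\le CM^{-p-1}$ and $\osc f_M\ge|\lambda_M|\ge cM^{-p-1}$. We take $f=f_M(\theta_0+\cdot)$, with $\theta_0$ chosen below. Then $N$ is $\delta$-Euclidean with $\delta\le CM^{-p-1}$. Define the gains
\begin{align*}
G_i=1-\min_tN(\bx-t\be_i)/N(\bx).
\end{align*}

We first bound $G_0$ from below. Since $f_M$ has period $\pi/M$, the function $p^{-1}\log f_M$ drops by at least $c_1M^{-p-1}$ along some arc of length at most $\pi/M$, where $c_1=c_1(p)>0$. Divide this arc into $H=\lceil2\pi^2M^{p-1}/c_1\rceil$ equal parts. Let $[\theta_0,\theta_0+\phi]$ be the part with the largest drop. As $\phi\le\pi/(MH)$ and $-\log\cos\phi\le\phi^2$,
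\begin{align*}
\log\frac{N(\bx+\be_0\tan\phi)}{N(\bx)}\le-\frac{c_1}{M^{p+1}H}+\phi^2\le-\frac{c_1}{2M^{p+1}H}.
\end{align*}
Consequently,
\begin{align}
G_0\ge cM^{-2p}.\label{eq:G0}
\end{align}

Now let $i\ge1$, and let $t$ attain the minimum in $G_i$. From $N(\bx-t\be_i)\le N(\bx)$ we get $(1-\delta)(1-2t/\sqrt K+t^2)\le1+\delta$, and so $|t|\le C(\sqrt\delta+K^{-1/2})$. By~\eqref{eq:ei} and the last inequality of Lemma~\ref{lem:lift}, $G_i\le|t|/\sqrt K$. Hence
\begin{align}
G_i\le\frac C{M\sqrt K}+\frac CK\qquad\text{if }p=1.\label{eq:G1}
\end{align}

For $p>1$, we also use curvature. Put $s_l=\sin(\theta_0-l\pi/M)$, and let $\zeta$ be standard normal and independent of $R$. For $\bw$ orthogonal to the plane,~\eqref{eq:lift} shows that $N(\bx+\bw)^p-N(\bx)^p$ is a positive constant, depending only on $p$, times the average over $l$ of
\begin{align*}
\E\Big[\tfrac12\big|Rs_l+\zeta|\bw|\big|^p+\tfrac12\big|Rs_l-\zeta|\bw|\big|^p-|Rs_l|^p\Big].
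\end{align*}
The integrand is nonnegative by convexity. The average of $s_l^2$ is $1/2$, so at least a third of the indices have $|s_l|\ge1/2$. For these indices and $|\bw|\le1$, the integrand is at least $c|\bw|^2$ on the event $\{4\le R\le5,\ 1/2\le|\zeta|\le1\}$, because $(s^p)''\ge c$ on $[1,6]$. Thus $N(\bx+\bw)\ge(1+c|\bw|^2)N(\bx)$ for $|\bw|\le1$. Since $t$ is small for large $M$ and $K$,~\eqref{eq:ei} yields
\begin{align}
1-G_i\ge\Big(1-\frac{|t|}{\sqrt K}\Big)(1+ct^2)\ge1-\frac CK\quad\text{if }p>1.\label{eq:Gp}
\end{align}

Take $M=\lfloor c_2K^{1/(2p)}\rfloor$ with $c_2=c_2(p)>0$ small. By~\eqref{eq:G0}--\eqref{eq:Gp}, $G_0>G_i$ for all $i\ge1$ once $K$ is large. This is~\eqref{eq:fail}, and Lemma~\ref{lem:matrix} with $\delta'=\delta$ gives $C_{K,p}\le CK^{-(p+1)/(2p)}$.

The other two constructions share a criterion for failure. Let $p\ge2$ be an integer, and put $\sigma_0=f'(0)/(pf(0))$. As $N$ is even in $\bw$,
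\begin{align*}
\nabla F(\bx)=N(\bx)^2(\bx+\sigma_0\be_0).
\end{align*}
By~\eqref{eq:taylor}, the index $0$ lowers $N^2$ by at least $N(\bx)^4\sigma_0^2/(1+\eta)$. An index $i\ge1$ lowers it by at most $N(\bx)^4/(K(1-\eta))$. Hence~\eqref{eq:fail} holds for large $K$ if, for a fixed $\tau>0$,
\begin{align}
\delta\to0\quad\text{and}\quad\sqrt K|\sigma_0|\to1+\tau.\label{eq:crit}
\end{align}

\emph{(ii) Even $p$.} Let $\varepsilon=(1+\tau)/\sqrt K$ and $f(\theta)=1+\varepsilon\sin p\theta$. This is $\kappa*\mu$ for the density $1+(\varepsilon/\lambda_{p/2})\sin p\theta$, which is positive for large $K$. We have $\sigma_0=\varepsilon$ and $\delta\sim2\varepsilon/p$, so~\eqref{eq:crit} holds.

Moreover, $N(\be_0)^p=f(\pi/2)=1$. For $i\ge1$, the law of
\begin{align}
\bY=RK^{-1/2}\bx+\bG\bw_i\label{eq:Y}
\end{align}
is invariant under the reflection $\theta\mapsto-\theta$. The odd term in $f$ therefore cancels in~\eqref{eq:lift}, and $N(\be_i)=1$. Lemma~\ref{lem:matrix} with $\delta'=0$ gives $\limsup\sqrt KC_{K,p}\le2(1+\tau)/p$. Now let $\tau\to0$.

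\emph{(iii) Odd $p\ge3$.} We localize the Bernoulli spline near $\bx$, so that normalizing the columns costs little. Fix $0<\tau<1/2$. Let $\chi$ be a smooth $\pi$-periodic function with $0\le\chi\le1$, equal to one near $0$ and to zero for $\tau\le|\theta|\le\pi/2$. Let $M$ be the largest integer such that
\begin{align*}
(1-\tau)\|g_M'\|_\infty/p\ge(1+\tau)/\sqrt K.
\end{align*}
As $K\to\infty$, we have $M\to\infty$, and the ratio of the two sides tends to one. Let $\theta_0$ maximize $|g_M'|$, let $\bar g$ be the midpoint of the range of $g_M$, and set
\begin{align*}
f(\theta)=1+(1-\tau)\chi(\theta)\big(g_M(\theta_0+\theta)-\bar g\big).
\end{align*}
The derivatives of $g_M-\bar g$ of orders $0,\ldots,p$ are $O(1/M)$, and $g_M^{(p+1)}\ge-\Lambda$ as a distribution. By the Leibniz rule,
\begin{align*}
\mathcal Df\ge\Lambda-(1-\tau)\Lambda-O(1/M)\ge0
\end{align*}
for large $K$, where the implied constant depends on $p$ and $\chi$. So $f$ is a profile by Lemma~\ref{lem:profile}(c).

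We have $\|f-1\|_\infty\le\varepsilon$ with $\varepsilon=(1-\tau)\osc g_M/2$. By~\eqref{eq:spline}, $N$ is $\delta$-Euclidean with
\begin{align}
\delta\sim\frac{2\varepsilon}p\sim(1-\tau)\Big(\frac{1+\tau}{1-\tau}\Big)^{1/\alpha}\gamma_pK^{-\frac1{2\alpha}}.\label{eq:delta}
\end{align}
The choices of $M$ and $\theta_0$ give~\eqref{eq:crit}.

It remains to estimate the column norms. Again $N(\be_0)=1$. For $i\ge1$, the vector $\bY$ in~\eqref{eq:Y} is within $o(1)$ in $L_p$ of a standard Gaussian vector, whose direction is uniform and independent of its length. Hence
\begin{align*}
\frac{|N(\be_i)^p-1|}\varepsilon\le\frac{\E\big[|\bY|^p\chi(\arg\bY)\big]}{\E R^p}\to\frac1\pi\int_0^\pi\chi<\tau .
\end{align*}
For large $K$, Lemma~\ref{lem:matrix} thus applies with $\delta'=\tau\delta$ and gives $C_{K,p}\le(1+\tau+o(1))\delta$. Inserting~\eqref{eq:delta} and letting $\tau\to0$ finishes the proof.
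\end{proof}

Theorems~\ref{thm:suff} and~\ref{thm:nec} together establish~\eqref{eq:order} and~\eqref{eq:sharp}.

\begin{remark}
The special role of even exponents and the scale $\varepsilon^{1/(p+1)}$ are familiar from the approximation of $L_p$-norms by finite sums. Inverting the multipliers of the cosine transform, as in Lemma~\ref{lem:deriv}, is a technique used for $p=1$ by Bourgain, Lindenstrauss, and Milman~\cite{blm} and for general $p$ by Li, Lin, and Woodruff~\cite{llw}; see also~\cite{li}. Those works count the rows or bits needed to approximate a norm. Here the number of rows is unrestricted, and the quantity to be controlled is the derivative of the approximation error.
\end{remark}

We finally turn to the two endpoints. For the quadratic loss, $O(K)$ iterations suffice under an RIP condition with an absolute constant. This was shown in~\cite{zhang} for orthogonal matching pursuit; for OLS, see~\cite{lzwl}. For $p\in\{1,\infty\}$, by contrast, it can happen that no single column reduces the residual at all.

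\begin{theorem}\label{thm:stall}
Let $n>K$, and assume that either
\begin{itemize}
\item[(i)] $p=\infty$, $K\ge3$, and $1/(2K-1)<\delta<1$, or
\item[(ii)] $p=1$, $K>120$, and $\delta=120/K$.
\end{itemize}
Then there are a matrix $\bA$ with $n$ unit $\ell_p$-norm columns and $\delta_n\le\delta$, and a vector $\bx$ whose support $S$ consists of the last $K$ indices, such that
\begin{align}
r(J)=\|\by\|_p\quad\text{whenever }|J\cap S|\le1.\label{eq:stall}
\end{align}
With the tie rule of Table~\ref{tab}, $\ell_p$-OLS therefore selects all $n-K$ wrong indices first and needs $n$ iterations.
\end{theorem}

\begin{proof}
Start with $\bx=K^{-1/2}\mathbf 1_S$.

\emph{Case (i).} Put $b=\sqrt{1+\delta}$ and $a=\min\{1,b\sqrt{1-1/K}\}$. The assumption on $\delta$ gives $a>\sqrt{1-\delta}$. Take the following vectors as the rows of $\bA$:
\begin{itemize}
\item $\be_1,\ldots,\be_n$;
\item $\bu_i=b(K-1)^{-1/2}\mathbf 1_{S\setminus\{i\}}$ for $i\in S$;
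\item $a\bz$, where $\bz$ ranges over a finite net of the unit sphere.
\end{itemize}
Every row has length at most $b$, and a fine enough net ensures that $\|\bA\bv\|_\infty\ge\sqrt{1-\delta}\,|\bv|$. Thus $\delta_n\le\delta$. Each column has $\ell_\infty$-norm one, since $a\le1$ and $b\le\sqrt{K-1}$. Finally, $\|\by\|_\infty=b\sqrt{1-1/K}$ is attained at every row $\bu_i$. That row vanishes on column $i$ and on all columns outside $S$, which gives~\eqref{eq:stall}.

\emph{Case (ii).} Put $h=4/\sqrt K<1/2$. Write a standard Gaussian vector in an orthonormal basis whose first element is $\bx$, and replace its first coordinate by zero whenever that coordinate has modulus at most $h$. Then apply an odd quantizer with finitely many values to each coordinate. Call the result $\bX$, and let $N(\bv)=\sqrt{\pi/2}\,\E|\langle\bX,\bv\rangle|$. This equals $\|\bA\bv\|_1$ for a finite matrix $\bA$.

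For the unmodified Gaussian vector, the same formula gives $|\bv|$. The replacement changes it by at most $(1-e^{-h^2/2})|\bv|\le h^2|\bv|/2$. For a fine enough quantizer, therefore,
\begin{align}
(1-h^2)|\bv|\le N(\bv)\le(1+h^2)|\bv|.\label{eq:l1}
\end{align}
If $\bv\perp\bx$, then $\langle\bX,\bv\rangle$ is symmetric and independent of $\langle\bX,\bx\rangle$. The latter vanishes with probability at least $h/2$. Applying Jensen's inequality on the complementary event, we get
\begin{align*}
N(t\bx+\bv)\ge|t|N(\bx)+\tfrac h2N(\bv),\qquad\bv\perp\bx.
\end{align*}
Now let $\bu$ be supported in a set $J$ with $|J\cap S|\le1$. Then $|\langle\bu,\bx\rangle|\le|\bu|/\sqrt K$, and the component of $\bu$ orthogonal to $\bx$ has length at least $0.9|\bu|$. Hence
\begin{align*}
N(\bx-\bu)-N(\bx)\ge\Big(-\frac54+2\cdot\frac34\cdot0.9\Big)\frac{|\bu|}{\sqrt K}\ge0,
\end{align*}
which is~\eqref{eq:stall}. Normalize the columns and rescale $\bx$ as in Lemma~\ref{lem:matrix}. This preserves~\eqref{eq:stall}, and~\eqref{eq:l1} gives $\delta_n\le4h^2/(1-h^2)^2\le120/K$.
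\end{proof}

Combining Theorem~\ref{thm:suff}(i) with Theorem~\ref{thm:stall}(i), we obtain $C_{K,\infty}=1/(2K-1)$ for every $K\ge3$.

\section{Conclusion}
We determined the order of the $K$-iteration recovery limit of $\ell_p$-OLS for every fixed $p\in[1,\infty]$. It is $K^{-1/2}$ for even integers, $K^{-(p+1)/(2p)}$ for all other finite $p$, and $K^{-1}$ for $p=\infty$. We also found the leading constant for every integer $p\ge2$, and the exact limit for $p=\infty$ and $K\ge3$. For $p=1$ and for non-integer $p$, our bounds match only up to factors depending on $p$. When the isometry constant is measured in the same norm as the loss, no fixed $p\ne2$ reaches the least-squares limit $1/\sqrt K$ of~\cite{kim} for large $K$.

\end{document}
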